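# Minimax Rates for Wavelet Quantile Density Estimation from Biased Data with Bounded or Vanishing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $L^p$ risk, $1\le p\le\infty$, of estimating the quantile density of a law with support $[0,1]$ from a biased sample with known weight. For weights bounded away from zero and infinity, we find the minimax rate, logarithms included, on every Besov ball that is compactly embedded in $L^p$ and has the constant 1 in its interior. One wavelet estimator attains all these rates for smoothness below the regularity of the wavelet. Neither the density nor the quantile density has to be bounded. For weights of order $x^a$, $a>0$, we assume a bounded density and smoothness $s>1/\nu$, where $\nu$ is the Besov integrability index. We then find the minimax rate with a non-adaptive estimator, up to a factor $\log n$ in two borderline cases. In both settings the rate contains a term caused by the unknown distribution function, which can be polynomially larger than the usual nonparametric rate.

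**Keywords:** Adaptivity, Besov spaces, Biased data, Length bias, Minimax rates, Quantile density.

**Mathematics Subject Classification (2010):** Primary 62G07; secondary 62G20, 62C20.

## 1. Introduction

In lifetime studies, the chance that a unit is sampled often depends on the value being measured. Let $X$ take values in $[0,1]$, with distribution function $F$ and a density $f$ that is positive almost everywhere. The quantile function $Q=F^{-1}$ is then absolutely continuous. Its derivative
$$q(u)=\frac1{f(Q(u))},\qquad u\in[0,1],$$
is the quantile density (Parzen, 1979). It governs the variance of sample quantiles and determines the hazard quantile function $1/\{(1-u)q(u)\}$. We wish to recover $q$ from independent observations $Y_1,\dots,Y_n$ with density
$$g=\mu^{-1}wf,\qquad \mu=\int_0^1wf,$$
where the weight $w$ is known and $\mu$ is not.

For direct samples, kernel estimators of $q$ were studied by Jones (1992) and Soni et al. (2012). Jacobsen and Neumeyer (2026) proved pointwise asymptotic normality of local polynomial estimators. Chesneau et al. (2016) introduced wavelet estimators and bounded their $L^p$ risk, and Shirazi and Doosti (2022) considered block thresholding.

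The closest work is Shirazi (2022), which treats biased samples. Its main theorem assumes that $p\ge2$, that $f$ is bounded, that $w$ is bounded away from zero and infinity, and that $q$ lies in a ball of $B^s_{\nu,\pi}$ with $s>1/\nu$. Once a misprinted sign is corrected, it asserts that hard thresholding achieves
$$E\|\hat q-q\|_p^p\le C(\log n/n)^{ps/(2s+1)}.\tag{1.1}$$
We know of no published minimax lower bound for this problem.

We show that estimating $q$ can be harder than estimating a density. The data locate the argument $u=F(x)$ only up to an error $\delta_n$, so $q$ cannot be distinguished from a copy displaced by $\delta_n$. This adds $\delta_n^{s'}$ to the minimax rate, where $s'=s-(1/\nu-1/p)_+$. Our results are as follows.

- For weights bounded away from zero and infinity, one adaptive estimator is rate optimal for all $p$ and all $s'>0$, up to the regularity of the wavelet. It needs no bound on $f$ or $q$, and it removes the logarithm in (1.1) wherever that is possible.
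- For $w(x)\asymp x^a$, bounded $f$ and $s>1/\nu$, we find the minimax rate, up to a logarithm in two borderline cases. This includes length bias, $a=1$. For $a>1$, the displacement $\delta_n$ itself depends on the smoothness.
- On part of its stated range, for instance on Hölder balls with $s<1/2$, no estimator satisfies (1.1).

Several ingredients come from earlier work. The coefficient estimators are those of Chesneau et al. (2016) and Shirazi (2022). Rank-dependent thresholds come from false discovery rate thresholding and SLOPE (Abramovich et al., 2006; Bogdan et al., 2015; Su and Candès, 2016). The dense and sparse exponents are those of Donoho et al. (1996), and level-dependent thresholds were used to remove logarithms by Delyon and Juditsky (1996). Our boundary term is the analogue of the degenerate design rate of Gaïffas (2005). Smoothness $1/2$ also appears, as a sufficient condition, in the warped regression of Kerkyacharian and Picard (2004).

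Section 2 defines the estimators and Section 3 states the theorems. Section 4 gives examples and auxiliary results, and Section 5 contains the proofs.

## 2. Notations and estimators

We use the orthonormal basis $\{\phi_{i_0j}\}\cup\{\psi_{ij}:i\ge i_0,\ 0\le j<2^i\}$ of $L^2[0,1]$ of Cohen et al. (1993), with $r\ge1$ continuous derivatives and $r$ vanishing moments. For some integer $L\geq 1$, the function $\psi_{ij}$ vanishes outside
$$S_{ij}=[(j-L)2^{-i},(j+L)2^{-i}]\cap[0,1],$$
and it equals $2^{i/2}\psi(2^i\cdot-j)$ when $L\le j\le2^i-L$. Also $|\psi_{ij}|\le C2^{i/2}$ and $|\psi'_{ij}|\le C2^{3i/2}$.

The length of a set $A$ is $|A|$. For $x\in\mathbb R^N$ put $|x|_p=(N^{-1}\sum_j|x_j|^p)^{1/p}$, and let $|x|_{(1)}\ge\dots\ge|x|_{(N)}$ be the ordered absolute values. Products and minima of vectors are taken coordinatewise. Bounded overlap of the supports gives
$$\Big\|\sum_j2^{-i/2}x_j\psi_{ij}\Big\|_p\le C|x|_p.\tag{2.1}$$

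Let $\alpha_{i_0j}$ and $\beta_{ij}$ be the coefficients of $q$. Put $b_{ij}=2^{i/2}\beta_{ij}$ and $b_i=(b_{ij})_j$. For $0<s<r$ and $1\le\nu,\pi\le\infty$, define
$$\|q\|_{B^s_{\nu,\pi}}=\|(\alpha_{i_0j})_j\|_{\ell^\nu}+\big\|(2^{is}|b_i|_\nu)_{i\ge i_0}\big\|_{\ell^\pi},$$
$$\mathcal F^s_{\nu,\pi}(M)=\Big\{q:\ q>0\text{ a.e.},\ \int_0^1q=1,\ \|q\|_{B^s_{\nu,\pi}}\le M\Big\}.$$
Throughout,
$$t=s-1/\nu,\qquad s'=s-(1/\nu-1/p)_+.$$

We use the following standard facts (DeVore and Lorentz, 1993; Runst and Sickel, 1996; Cohen, 2003).

- **(B1)** The norm above is equivalent to the usual one defined by the $r$-th modulus of smoothness $\varpi_r(q,\cdot)_\nu$. Moreover $|b_i|_\nu\le C\varpi_r(q,2^{-i})_\nu$.
- **(B2)** On a ball of radius $M$, $|b_i|_p\le M2^{-is'}$. If $s'>0$, the ball is bounded in $L^{p_1}$ whenever $1/p-1/p_1<s'$. For $\ell\le1$, the first $L^p$ modulus of continuity is then at most $C\ell^{\min(s',1)}$, with an extra factor $\log(e/\ell)$ if $s'=1$.
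- **(B3)** For an integer $k>s$, $B^s_{\nu,\pi}$ is the real interpolation space $(L^\nu,W^k_\nu)_{s/k,\pi}$. In particular $\|\xi\|_{B^s_{\nu,\pi}}\le C\|\xi\|_\nu^{1-s/k}\|\xi\|_{W^k_\nu}^{s/k}$.
- **(B4)** $W^k_\nu$ for $k\ge1$ and $B^s_{\nu,\infty}$ for $s>1/\nu$ are algebras. In the latter space, the norm of $1/\xi$ is bounded in terms of the norm of $\xi$ and a positive lower bound for $\xi$.

**Rank thresholding estimator.** Start from the estimator of Cox (1969),
$$\hat F(x)=\frac{\sum_kI(Y_k\le x)/w(Y_k)}{\sum_k1/w(Y_k)},$$
and put
$$\hat\alpha_{i_0j}=\int_0^1\phi_{i_0j}(\hat F(x))dx,\qquad\hat\beta_{ij}=\int_0^1\psi_{ij}(\hat F(x))dx,$$
$$\hat m_{ij}=1+2^i\,|\{x\in[0,1]:\hat F(x)\in S_{ij}\}|.$$
The spacing $\hat m_{ij}$ measures the local size of $q$, which multiplies the noise in $\hat\beta_{ij}$.

Let $l_{ij}\in\{1,\dots,2^i\}$ be the rank of $|\hat\beta_{ij}|/\hat m_{ij}$ within level $i$. The largest value has rank 1, and ties are broken by index. With $2^R\le\sqrt n<2^{R+1}$, define
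$$\hat q_T=\sum_j\hat\alpha_{i_0j}\phi_{i_0j}+\sum_{i=i_0}^R\sum_j\operatorname{sgn}(\hat\beta_{ij})\Big(|\hat\beta_{ij}|-\kappa\hat m_{ij}\sqrt{\frac{\log(e2^i/l_{ij})}n}\Big)_+\psi_{ij}.\tag{2.2}$$

**Plug-in estimator.** This estimator is meant for $w(x)\asymp x^a$ and $t>0$. It uses bounds $0<f_1\le f\le f_2$ and the resulting bounds on $\mu$, which are available under the assumptions of Theorem 3.2. Put
$$\varphi=f/\mu,\qquad h_n=n^{-1/(2t+1+a)},$$
and let $h$ be the power of 2 in $[h_n,2h_n)$. For $\ell\in\{h,2h,4h,\dots,1/2\}$ and $y\in[0,1]$, set
$$\varphi_\ell(y)=\varphi(\ell+\ell y),\quad n_\ell=n\ell^{1+a},\quad\Lambda_\ell=\ell^{2t}n_\ell\ge1,\quad N_\ell=\Lambda_\ell^{1/(2s_1+1)}.$$
The tuning constants $s_1>0$ and $\eta>0$ are fixed in the proof. An unbiased estimator of $\int_0^1\xi\varphi_\ell$ is
$$\frac1{n\ell}\sum_k\frac{\xi(Y_k/\ell-1)}{w(Y_k)}I(\ell<Y_k\le2\ell).\tag{2.3}$$

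We first construct $\hat\varphi$.

- On $(\ell,2\ell]$, estimate by (2.3) the coarse coefficients of $\varphi_\ell$ and its wavelet coefficients with $2^i\le\Lambda_\ell$. Soft threshold the latter at $n_\ell^{-1/2}\max(1,2^i/N_\ell)^\eta$, sum the series and rescale.
- On $[0,h]$, estimate by (2.3) the $L^2$ projection of $\varphi_h$ on polynomials of degree less than $r$. Rescale it to $[h,2h]$ and continue this polynomial to $[0,h]$.

Next put
$$\hat\Phi(x)=\int_0^{\min(x,h)}\hat\varphi+\frac1n\sum_k\frac{I(h<Y_k\le x)}{w(Y_k)}.$$
Let $1/\hat\mu$ be $\hat\Phi(1)$ clipped to the known range of $1/\mu$, and let $\hat f$ be $\hat\mu\hat\varphi$ clipped to $[f_1,f_2]$. Among the distribution functions on $[0,1]$ with density in $[f_1,f_2]$, fix a finite $n^{-1}$-net for the supremum norm. Let $\check F$ be its element nearest to $\hat\mu\hat\Phi$. Following the plug-in idea of Jones (1992), define
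$$\hat q_P=1/(\hat f\circ\check F^{-1}).\tag{2.4}$$

## 3. Asymptotic results

### 3.1 Assumptions

- **A.1($a$):** $w$ is measurable and $\omega_1x^a\le w(x)\le\omega_2x^a$ on $(0,1]$, where $a\ge0$ and $0<\omega_1\le\omega_2<\infty$.
- **A.2:** $f\le f_2$ for a known constant $f_2>1$.

Shirazi (2022) assumes A.1(0) and A.2. We put $\Omega=\omega_2/\omega_1$. For $1\le\rho<\infty$, the risk is
$$\mathcal R_{p,\rho}(\hat q,q)=(E\|\hat q-q\|_p^\rho)^{1/\rho},$$
so (1.1) corresponds to $\rho=p$. All statements are for $n$ large enough. Constants $C$ and $c$ do not depend on $n$, on $q$, or on the level, position or scale.

### 3.2 Main results

Define
$$\tau_n=\begin{cases}n^{-s/(2s+1)},&p<\nu(2s+1),\\[2pt](\log n/n)^{s/(2s+1)}(\log n)^{(1-\nu/\pi)_+/p},&p=\nu(2s+1)<\infty,\\[2pt](\log n/n)^{s'/(2t+1)},&p>\nu(2s+1)\text{ or }p=\infty.\end{cases}$$
We call these cases dense, critical and sparse. If $s'>0$, then in the last two cases $p>2$, $2t+1>0$ and $s'/(2t+1)\le s/(2s+1)$, with equality in the critical case. The displacement is
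$$\delta_n=\begin{cases}n^{-1/2},&0\le a<1,\\(\log n/n)^{1/2},&a=1,\\n^{-(1+t)/(2t+1+a)},&a>1.\end{cases}$$

**Theorem 3.1.** *Assume A.1(0) and fix $\rho\geq 1$. There is $\kappa_0$, depending only on $\rho$, $\Omega$ and the basis, such that the following holds for $\kappa\ge\kappa_0$. For all $1\le p,\nu,\pi\le\infty$, $(1/\nu-1/p)_+<s<r$ and $M>0$,*
$$\sup_{q\in\mathcal F^s_{\nu,\pi}(M)}\mathcal R_{p,\rho}(\hat q_T,q)\le C\big(\tau_n+n^{-s'/2}\big).\tag{3.1}$$

**Theorem 3.2.** *Assume A.1($a$) with $a>0$. Let $1\le p,\nu,\pi\le\infty$, $1/\nu<s<r$ and $\rho\ge1$. For suitable $s_1$ and $\eta$, uniformly over the $q\in\mathcal F^s_{\nu,\pi}(M)$ that satisfy A.2,*
$$\mathcal R_{p,\rho}(\hat q_P,q)\le C\Big(n^{-\frac s{2s+1}}+n^{-\frac{t+1/p}{2t+1+a}}+\delta_n^{s'}\Big),\tag{3.2}$$
*unless $p(as+1/\nu)=2s+1$ or $p=s=1$. In these two cases the bound holds with the first two terms multiplied by $\log n$.*

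**Theorem 3.3.** *Let $M>\|1\|_{B^s_{\nu,\pi}}$. In the setting of Theorem 3.1 (respectively Theorem 3.2), the quantity*
$$\inf_{\hat q}\ \sup\big\{E\|\hat q-q\|_p:\ q\in\mathcal F^s_{\nu,\pi}(M)\text{ satisfies A.2}\big\}$$
*is at least a positive constant times the right side of (3.1) (respectively (3.2)). The infimum is over all estimators. If A.1(0) holds and $0<s\le(1/\nu-1/p)_+$, with $s<r$, this quantity stays bounded away from zero.*

The estimator $\hat q_T$ does not depend on $p,s,\nu,\pi$ or $M$. Hence, under A.1(0), adaptation costs only a constant factor, and the condition $s'>0$ cannot be relaxed. The estimator $\hat q_P$ depends on the class. We do not settle adaptation for $a>0$, nor the logarithm in the two borderline cases of Theorem 3.2.

To compare with (1.1), take $\rho=p<\infty$. If $p<\nu(2s+1)$ and $s'\ge2s/(2s+1)$, Theorem 3.1 gives (1.1) without the logarithm and without A.2. If $s'<2s/(2s+1)$ or $p>\nu(2s+1)$, Theorem 3.3 shows that (1.1) fails for every estimator by a power of $n$.

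## 4. Examples

Table 1 evaluates the theorems for three classes. The displacement term determines the whole first row, and the second row when $a=0$.

**Table 1:** Minimax rates in the $L^2$ norm.

| Class | $n^{-s/(2s+1)}$ | $a=0$ | $a=1$ | $a=2$ |
|---|---|---|---|---|
| $s=1/4,\ \nu=\infty$ | $n^{-1/6}$ | $n^{-1/8}$ | $(\log n/n)^{1/8}$ | $n^{-5/56}$ |
| $s=9/8,\ \nu=1$ | $n^{-9/26}$ | $n^{-5/16}$ | $n^{-5/18}$ | $n^{-5/26}$ |
| $s=2,\ \nu=\infty$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-5/14}$ |

The Beta$(0.5,0.6)$ law simulated by Shirazi (2022) has an unbounded density and so violates A.2. Its quantile density satisfies $|q'(u)|\le C(1-u)^{-1/3}$. It therefore belongs to $B^1_{2,2}$ and is covered by Theorem 3.1.

### 4.1 Auxiliary results

Lemma 4.1 and Proposition 4.2 assume A.1(0). The variables $U_k=F(Y_k)$ have density $1/v$, where $v=\mu/(w\circ Q)$ takes values in $[1/\Omega,\Omega]$. Put
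$$P_n=\frac1n\sum_kv(U_k)\delta_{U_k}.$$
Let $\mathcal D_i$ be the partition of $[0,1]$ into $2^i$ dyadic cells. For $D\in\mathcal D_i$, set
$$\zeta_D=\sqrt{n2^i}\,\sup\{|P_n(A)-|A||:\ A\subset D\text{ an interval}\},\qquad\zeta_D^*=\min(\zeta_D,n^{1/8}).$$
Let $\mathcal E$ be the event that $\zeta_D<n^{1/8}$ for all cells of levels $1,\dots,R$.

**Lemma 4.1.** *Let $1\le i\le R$, let $k\ge1$ be an integer, and put $c_k=1/(64k\Omega)$. For $D\in\mathcal D_i$ and $x>0$,*
$$P(\zeta^*_D\ge x)\le Ce^{-x^2/(16\Omega)},\qquad P\Big(2^{-i}\sum_{D\in\mathcal D_i}e^{c_k\zeta_D^{*2}}>4\Big)\le C2^{-ik}.$$
*In particular, $P(\mathcal E^c)$ decreases faster than any power of $n$.*

We write $V=O_*(x)$ if $(E|V|^\rho)^{1/\rho}\le C_\rho x$ for every finite $\rho$. Put $\epsilon_i=\sqrt{2^i/n}$. The next result splits the error of a coefficient into a displacement and a noise term.

**Proposition 4.2.** *Let $q\in\mathcal F^s_{\nu,\pi}(M)$, $0<\sigma<1$ and $\sigma\le s'$. On $\mathcal E$, for $i_0\le i\le R$,*
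$$2^{i/2}\hat\beta_{ij}=b_{ij}+d_{ij}+\epsilon_i\hat m_{ij}z_{ij},$$
*with the following properties.*

*(a) On $\mathcal E$, $|\hat m_i|_{p_1}\le C\|q\|_{p_1}$ for all $1\le p_1\le\infty$.*

*(b) $I_{\mathcal E}\big(\max_j|\hat\alpha_{i_0j}-\alpha_{i_0j}|+\sum_{i=i_0}^R|d_i|_p\big)=O_*(n^{-\sigma/2})$.*

*(c) For each integer $k\ge3$ there are $c_*>0$ and $B\ge1$, depending only on $k$, $\Omega$ and the basis, such that $G_i=2^{-i}\sum_je^{c_*z_{ij}^2}$ satisfies*
$$E(G_iI_{\mathcal E})\le C,\qquad P(\mathcal E\cap\{G_i>B\})\le C2^{-ik}.$$

The thresholding step is handled by a deterministic lemma.

**Lemma 4.3.** *Let $y=\theta+z\in\mathbb R^N$ with $\theta=\theta'+\theta''$. Let $l_j$ be the decreasing rank of $|y_j|$, and put*
$$\lambda_j=\kappa\sqrt{\log(eN/l_j)},\qquad\hat\theta_j=\operatorname{sgn}(y_j)(|y_j|-\lambda_j)_+,\qquad Z_j=|z_j|+\lambda_j.$$
*For $x\in\mathbb R^N$ define $x_j^\sharp=|x|_{(\lceil l_j/3\rceil)}I(|z_j|>\lambda_j)$. Then $|\hat\theta_j-\theta_j|\le Z_j$.*

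*Suppose further that $N^{-1}\sum_je^{c_*z_j^2}\le B$ and $c_*\kappa^2\ge\max\{2,\log(3B)\}$. Then*
$$|\hat\theta_j-\theta_j|\le|\theta_j|+(\theta')_j^\sharp+(\theta'')_j^\sharp,$$
*and for all $1\le p\le\infty$,*
$$|x^\sharp|_p\le3|x|_p,\qquad|x^\sharp|_{\max(p,2)}\le3\sqrt B\,|x|_p.$$

**Lemma 4.4.** *Let $s>1/\nu$, and let $q\in\mathcal F^s_{\nu,\pi}(M)$ satisfy A.2. Then $f\ge f_1>0$ and $\|f\|_{B^s_{\nu,\infty}}\le C$, where $f_1$ and $C$ do not depend on $q$.*

## 5. Proof

Two elementary bounds are used repeatedly. First, put
$$O_\ell\xi(u)=\frac1\ell\int_{[0,1]\cap[u-\ell,u+\ell]}|\xi(u')-\xi(u)|\,du'.$$
By Minkowski's inequality, $\|O_\ell\xi\|_p$ is at most twice the first $L^p$ modulus of continuity of $\xi$ at $\ell$. It is therefore controlled by (B2).

Second, if $p<\nu(2s+1)$, choose $\gamma$ with $1/(2s+1)<\gamma<\min(1,\nu/p)$. Since $\min(x,y)\le x^\gamma y^{1-\gamma}$, Hölder's inequality gives a finite $p_2\geq 1$ such that, for nonnegative vectors,
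$$|\min(x,y)|_p\le|x|_\nu^\gamma\,|y|_{p_2}^{1-\gamma},\qquad\text{and}\qquad\frac{1-\gamma}2-s\gamma<0.\tag{5.1}$$

**Proof of Lemma 4.1.** We use a familiar Poisson comparison (see, for example, Deheuvels and Mason, 1992). Either half of $[0,1]$ has probability $\varsigma\le1-1/(2\Omega)$ under the law of $U_1$. For $0\le m\le n$,
$$\frac{P(\mathrm{Bin}(n,\varsigma)=m)}{P(\mathrm{Poi}(n\varsigma)=m)}=\frac{P(\mathrm{Poi}(n(1-\varsigma))=n-m)}{P(\mathrm{Poi}(n)=n)}\le\frac C{\sqrt{1-\varsigma}}.$$
Hence an event determined by the points in one half has probability at most $C$ times its probability under a Poisson process of intensity $n/v$. We work under that process.

On a cell $D$ with left endpoint $u_0$, the process $n\{P_n([u_0,u])-(u-u_0)\}$ is a martingale. For $|\lambda|\le1/\Omega$, the log-Laplace transform of its final value is
$$n\int_D\frac{e^{\lambda v}-1-\lambda v}{v}\le n|D|\Omega\lambda^2.$$
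If $\zeta_D\ge x$, the supremum of its absolute value is at least $x\sqrt{n|D|}/2$. For $x\le n^{1/8}$ we may use Doob's inequality with $\lambda=\pm x/(4\Omega\sqrt{n|D|})$. This gives $P(\zeta_D^*\ge x)\le2e^{-x^2/(16\Omega)}$, which also holds trivially for larger $x$.

It follows that $Ee^{\zeta_D^{*2}/(32\Omega)}\le3$. The variables $e^{c_k\zeta_D^{*2}}$ are therefore independent, with means and $2k$-th moments at most 3. By the inequalities of Rosenthal and Markov, their average over one half of $[0,1]$ exceeds 4 with probability at most $C2^{-ik}$. A union bound over the two halves completes the proof. □

**Proof of Proposition 4.2.** Put $\hat P=P_n/P_n([0,1])$ and
$$T(u)=\hat P([0,u])=\hat F(Q(u)).$$
Substituting $x=Q(u)$ gives
$$\hat\beta_{ij}=\int_0^1\psi_{ij}(T)\,q,\qquad\hat m_{ij}=1+2^i\int_{A_{ij}}q,$$
where $A_{ij}=T^{-1}(S_{ij})$ is an interval.

*The sets $A_{ij}$.* Let $\Gamma=1+\sum_{D\in\mathcal D_1}\zeta_D$. Since $P_n([0,1])\ge1/\Omega$,
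$$\Delta:=\sup_u|T(u)-u|\le2\Omega\Gamma/\sqrt n.$$
For the same reason, every interval $A\subset D\in\mathcal D_i$ satisfies
$$|\hat P(A)-|A||\le\Omega(n2^i)^{-1/2}(\zeta_D+2^{-i/2}\Gamma).\tag{5.2}$$
On $\mathcal E$ the right side is at most $4\Omega n^{-1/8}2^{-i}$. Thus $2^{-i-1}\le\hat P(D)\le2^{1-i}$.

Almost surely the atoms of $\hat P$ have mass at most $\Omega/n$. Since $T$ is the distribution function of $\hat P$, every interval $J\subset[0,1]$ satisfies
$$|\hat P(T^{-1}J)-|J||\le\Omega/n.$$
So $\hat P(A_{ij})\le C2^{-i}$, and $A_{ij}$ meets at most $C$ cells of $\mathcal D_i$. Conversely, $T(D)$ has diameter at most $2^{1-i}$, so each cell meets at most $C$ of the sets $A_{ij}$.

Summing (5.2) over cells gives, for every interval $J\subset S_{ij}$,
$$\big||T^{-1}J|-|J|\big|\le C(n2^i)^{-1/2}W_{ij},\qquad W_{ij}=1+2^{-i/2}\Gamma+\max_{D\cap A_{ij}\ne\emptyset}\zeta_D.\tag{5.3}$$
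In particular $2^{-i-1}\le|A_{ij}|\le C2^{-i}$.

The sets $A_{ij}\cup S_{ij}$ thus have length at most $C2^{-i}$ and bounded overlap. By Hölder's inequality,
$$\Big|\Big(2^i\int_{A_{ij}\cup S_{ij}}|\xi|\Big)_j\Big|_{p_1}\le C\|\xi\|_{p_1}.\tag{5.4}$$
Since $\|q\|_{p_1}\ge1$, this proves (a).

*The decomposition.* Let $\bar q_{ij}$ be the mean of $q$ over $A_{ij}$, so that $\bar q_{ij}\le2\hat m_{ij}$. Because $\int\psi_{ij}=0$, the decomposition holds with
$$z_{ij}=\sqrt n\,\frac{\bar q_{ij}}{\hat m_{ij}}\int_0^1\psi_{ij}(T),\qquad d_{ij}=2^{i/2}\int_0^1\{\psi_{ij}(T)-\psi_{ij}\}(q-\bar q_{ij}).$$

*Proof of (b).* The set $A_{ij}\cup S_{ij}$ has diameter at most $\ell=2L2^{-i}+2\Delta$, and $2^i\ell\le C\Gamma$. On this set,
$$|q-\bar q_{ij}|\le2^{i+1}\ell\,O_\ell q,\qquad|\psi_{ij}(T)-\psi_{ij}|\le C2^{3i/2}\Delta.$$
Outside it, the second difference is zero. By (5.4) and (B2),
$$|d_i|_p\le C(2^i\Delta)(2^i\ell)\ell^\sigma\le C\Gamma^3n^{-1/2}2^{i(1-\sigma)}.$$
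The sum over $i\le R$ is at most $C\Gamma^3n^{-\sigma/2}$. Also $|\hat\alpha_{i_0j}-\alpha_{i_0j}|\le C\Delta$. Lemma 4.1 gives $\Gamma I_{\mathcal E}=O_*(1)$, and (b) follows.

*Proof of (c).* The number $\int\psi_{ij}(T)$ is the integral of $\psi_{ij}$ against the signed measure $J\mapsto|T^{-1}J|-|J|$. The supremum and the total variation of $\psi_{ij}$ are at most $C2^{i/2}$. Integration by parts and (5.3) therefore give $|z_{ij}|\le C_1W_{ij}$, where $C_1$ depends only on $\Omega$ and the basis.

Take $c_*=c_k/(3C_1^2)$. Each cell meets boundedly many $A_{ij}$, so on $\mathcal E$,
$$G_i\le Ce^{c_k2^{-i}\Gamma^2}\,2^{-i}\sum_{D\in\mathcal D_i}e^{c_k\zeta_D^{*2}}.$$
We have $\Gamma^2\le3+6\max_{D\in\mathcal D_1}\zeta_D^2$ and $6c_k\le1/(32\Omega)$. The Cauchy–Schwarz inequality and Lemma 4.1 now bound $E(G_iI_{\mathcal E})$. The tail bound follows from the second inequality of Lemma 4.1 and $P(\mathcal E\cap\{\Gamma^2>2^i\})\le Ce^{-c2^i}$. □

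**Proof of Lemma 4.3.** The bound by $Z_j$ follows from $|\hat\theta_j-y_j|\le\lambda_j$. If $|z_j|\le\lambda_j$, then $\hat\theta_j$ lies between 0 and $\theta_j$, so its error is at most $|\theta_j|$.

For the other indices put $m=\lceil l_j/3\rceil$. The hypothesis gives
$$c_*|z|_{(m)}^2\le\log(3BN/l_j)\le c_*\lambda_j^2.$$
Since $3(m-1)<l_j$,
$$|y_j|=|y|_{(l_j)}\le|\theta'|_{(m)}+|\theta''|_{(m)}+|z|_{(m)}.$$
Hence $|\hat\theta_j|\le(\theta')_j^\sharp+(\theta'')_j^\sharp$, which proves the second error bound.

Each $m$ arises from at most three ranks, so $|x^\sharp|_p\le3|x|_p$. Finally $|x|_{(m)}\le3(N/l_j)|x|_1$, and $|z_j|>\lambda_j$ implies $(N/l_j)^2\le e^{c_*z_j^2}$. Thus $|x^\sharp|_2\le3\sqrt B|x|_1$, which gives the last claim for $p<2$. □

**Proof of Lemma 4.4.** By (B2), $q\le C$, so $f\ge f_1$. With A.2, this makes $F$ bi-Lipschitz. The operator $\mathcal C\xi=\xi\circ F$ is therefore bounded on $L^\nu$ and on $W^1_\nu$. By (B4), $1/q$ is bounded in $B^s_{\nu,\infty}$.

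Suppose $\mathcal C$ is bounded on one of the algebras in (B4), of smoothness less than $s$. Then $f=\mathcal C(1/q)$ is bounded in that algebra. The identity $(\mathcal C\xi)'=f\,\mathcal C(\xi')$ shows that $\mathcal C$ is bounded on the space with one more derivative.

Iterating from $W^1_\nu$, we find that $\mathcal C$ is bounded on $W_\nu^{\lceil s\rceil}$. Choose $s_0$ with $\max(1/\nu,s-1)<s_0<s$. By interpolation, $\mathcal C$ is bounded on $B^{s_0}_{\nu,\infty}$, and hence on $B^{s_0+1}_{\nu,\infty}$. Interpolating between these two spaces gives boundedness on $B^s_{\nu,\infty}$. Apply this to $1/q$. □

**Proof of Theorem 3.1.** Use Proposition 4.2 with $k=\lceil2\rho\rceil+1$ and $\sigma=\min\{s',2s/(2s+1)\}$. Then $n^{-\sigma/2}\le\tau_n+n^{-s'/2}$. Define $\kappa_0$ by $c_*\kappa_0^2=\max\{2,\log(3B)\}$.

We always have $\|\hat q_T\|_\infty\le C\sqrt n$ and $\|q\|_p\le C$, so $\mathcal E^c$ contributes a negligible amount. From now on all random quantities are set to zero outside $\mathcal E$. The coarse coefficients are covered by Proposition 4.2(b). The levels $i>R$ contribute at most $Cn^{-s'/2}$, by (2.1) and (B2).

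Let $e_{ij}$ be $2^{i/2}$ times the absolute error of the thresholded coefficient. At level $i$, apply Lemma 4.3 with
$$\theta'_j=\frac{b_{ij}}{\epsilon_i\hat m_{ij}},\qquad\theta''_j=\frac{d_{ij}}{\epsilon_i\hat m_{ij}},\qquad z_j=z_{ij}.$$
Its first assertion gives
$$e_{ij}\le|d_{ij}|+\epsilon_i\hat m_{ij}Z_{ij}.\tag{5.5}$$
We have $EG_i\le C$, and the ranks are a permutation of $1,\dots,2^i$. Therefore
$$|Z_i|_{p_2}=O_*(1)\ \text{ for every }p_2<\infty,\qquad Z^*:=\max_{i,j}Z_{ij}=O_*(\sqrt{\log n}).\tag{5.6}$$

*The upper bound for $p<\infty$ and $s'\le1/2$.* By (B2), $q$ is bounded in $L^{p_1}$ for some $p_1>p$. Hölder's inequality, Proposition 4.2(a) and (5.6) give $|\hat m_iZ_i|_p=O_*(1)$. Since $\sum_{i\le R}\epsilon_i\le Cn^{-1/4}\le Cn^{-s'/2}$, the claim follows from (5.5) and (2.1).

*Reduction in the remaining cases.* Now $s'>1/2$ or $p=\infty$. Then $q$ is bounded in $L^{p_1}$ with $1/p_1=(1/p-1/2)_+$. Writing $\bar p=\max(p,2)$, we obtain
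$$|\hat m_ix|_p\le C|x|_{\bar p}\quad\text{for every vector }x.\tag{5.7}$$

On levels with $G_i>B$ we use (5.5). By the Cauchy–Schwarz inequality, its last term contributes to the risk at most
$$C\sqrt{\log n}\sum_i\epsilon_i2^{-ik/(2\rho)}\le C\sqrt{\log n/n}\le C\tau_n.$$

On levels with $G_i\le B$, Lemma 4.3 and $\hat m_{ij}\ge1$ give
$$e_{ij}\le2|d_{ij}|+\hat m_{ij}d_{ij}^\sharp+\hat m_{ij}x_{ij},\qquad x_{ij}=\min\big(\epsilon_iZ_{ij},\,|b_{ij}|+b_{ij}^\sharp\big).$$
By (5.7) and Lemma 4.3, $|\hat m_id_i^\sharp|_p\le C|d_i|_p$. The first two terms are thus covered by Proposition 4.2(b).

Put $x_i=0$ on the other levels. It remains to bound
$$V=\Big\|\sum_{i=i_0}^R\sum_j\hat m_{ij}x_{ij}I_{S_{ij}}\Big\|_p\le C\sum_{i=i_0}^R|x_i|_{\bar p}.$$

*The upper bound for $V$ in the dense case.* Here $s>1/2$, so $\bar p<\nu(2s+1)$. For $2^i\le n^{1/(2s+1)}$ use $|x_i|_{\bar p}=O_*(\epsilon_i)$. For larger $i$, (5.1) with $\bar p$ in place of $p$ gives
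$$|x_i|_{\bar p}=O_*(2^{-is\gamma}\epsilon_i^{1-\gamma}).$$
The first bound increases geometrically and the second decreases geometrically. Both are of order $n^{-s/(2s+1)}$ at the dividing level. Hence $V=O_*(\tau_n)$.

*The upper bound for $V$ in the sparse case.* Here $\bar p=p$. Put $\lambda=Z^*/\sqrt n$. Then $|x_i|_\infty\le\lambda2^{i/2}$, $|x_i|_\nu\le4|b_i|_\nu$ and $|x_i|_p\le4|b_i|_p$. Reading $\nu/p$ as 0 when $p=\infty$, we get
$$|x_i|_p\le C\min\big\{(\lambda2^{i/2})^{1-\nu/p}2^{-is\nu/p},\ 2^{-is'}\big\}.$$
The first expression increases geometrically and the second decreases geometrically. They agree when $2^{-i}=\lambda^{2/(2t+1)}$. Thus $V\le C\lambda^{2s'/(2t+1)}=O_*(\tau_n)$.

*The upper bound for $V$ in the critical case.* Here $\hat m_{ij}\le C$. We sum over levels pointwise, in the manner of Temlyakov (1998). With $\lambda$ as above, the function $X_i=\sum_jx_{ij}I_{S_{ij}}$ satisfies
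$$X_i\le H_i:=C\lambda2^{i/2},\qquad\|X_i\|_\nu\le C|b_i|_\nu.$$
Put $W=\sum_iX_i^\nu H_i^{p-\nu}$. Then $X_i\le\min(H_i,W^{1/\nu}H_i^{1-p/\nu})$. Splitting the sum at $H_i=W^{1/p}$ gives $\sum_iX_i\le CW^{1/p}$. Since $(p-\nu)/2=s\nu$,
$$V^p\le C\int_0^1W\le C\lambda^{p-\nu}\sum_{i=i_0}^R(2^{is}|b_i|_\nu)^\nu\le C\lambda^{p-\nu}R^{(1-\nu/\pi)_+}.$$
As $1-\nu/p=2s/(2s+1)$, (5.6) yields $V=O_*(\tau_n)$. □

**Proof of Theorem 3.2.** By Lemma 4.4, $\omega_1f_1/(a+1)\le\mu\le\omega_2$, and $\varphi$ is bounded in $B^s_{\nu,\infty}$.

The estimator (2.3) has variance at most $C\|\xi\|_2^2/n_\ell$, and its summands are bounded by $C\|\xi\|_\infty/n_\ell$. Since $1\le\Lambda_\ell\le n_\ell$, Bernstein's inequality shows that every coefficient estimate used in $\hat\varphi$ has error $O_*(n_\ell^{-1/2})$ before thresholding.

*The error of $\hat\varphi$ on $[0,h]$.* The function $\varphi$ is bounded in $B^t_{\infty,\infty}$. By Whitney's inequality, it is uniformly within $Ch^t$ of a polynomial of degree less than $r$ on $[0,2h]$. Projection followed by continuation reproduces such polynomials and is bounded in the supremum norm. As $n_h^{-1/2}\le h^t$,
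$$\sup_{[0,h]}|\hat\varphi-\varphi|=O_*(h^t).\tag{5.8}$$

*The error of $\hat\varphi$ on $(\ell,2\ell]$.* Suppose first that $p<\nu(2s+1)$, and take $s_1=s$. Put
$$E_\ell=\ell^tN_\ell^{-s}=(N_\ell/n_\ell)^{1/2},\qquad y_i=2^i/N_\ell,\qquad\lambda_i=\max(1,y_i)^\eta.$$
In this step $b_{ij}$ denotes the normalized coefficients of $\varphi_\ell$. By (B1) and rescaling,
$$|b_i|_\nu\le C\ell^t2^{-is}=CE_\ell y_i^{-s}.$$
Their estimates have errors $E_\ell y_i^{1/2}z_{ij}$ with $z_{ij}=O_*(1)$. After soft thresholding, the error is at most
$$\min\big(|b_{ij}|,\,2E_\ell y_i^{1/2}\lambda_i\big)+2E_\ell y_i^{1/2}|z_{ij}|I(|z_{ij}|>\lambda_i).$$

For $y_i\le1$, the $|\cdot|_p$ norm of this vector is $O_*(E_\ell y_i^{1/2})$. For $y_i>1$, use (5.1) and $I(|z|>\lambda_i)\le|z|^{1/\eta}/y_i$. The norm is then
$$O_*\big(E_\ell\,y_i^{(1/2+\eta)(1-\gamma)-s\gamma}+E_\ell\,y_i^{-1/2}\big).$$
Fix $\eta$ so small that the first exponent is negative. The sum over the retained levels is then $O_*(E_\ell)$, and so is the coarse error.

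The omitted levels contribute at most $C\ell^t\Lambda_\ell^{-s'}$. This is at most $CE_\ell$, because $t>0$ and $p<\nu(2s+1)$ imply $s'\ge s/(2s+1)$. Therefore
$$\|\hat\varphi-\varphi\|_{L^p(\ell,2\ell]}=O_*(\ell^{1/p}E_\ell),\qquad\ell^{1/p}E_\ell=n^{-\frac s{2s+1}}\,\ell^{\frac1p-\frac{as+1/\nu}{2s+1}}.\tag{5.9}$$
At $\ell=h$ the bound is of order $h^{t+1/p}$. Its sum over dyadic $\ell$ is of order $n^{-s/(2s+1)}$ if the exponent of $\ell$ is positive, and of order $h^{t+1/p}$ if it is negative. A zero exponent costs a factor $\log n$.

Next let $\nu(2s+1)\le p<\infty$. Embed the ball in $B^{s_1}_{\nu_1,\infty}$, where $s_1=t+1/\nu_1$ and $\nu_1>\nu$ is chosen so that $\nu_1(2s_1+1)=\nu_1(2t+1)+2$ is slightly larger than $p$. The value of $t$ is unchanged, and (5.9) applies with $(s_1,\nu_1)$. The exponent of $\ell$ is at most
$$\frac1p-\frac1{\nu_1(2s_1+1)}-\frac{at}{2t+1},$$
which is negative for such a choice. So the sum is of order $h^{t+1/p}$.

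If $p=\infty$, take $(s_1,\nu_1)=(t,\infty)$ and run the argument with a large finite exponent $p_1$. On the retained levels $|x|_\infty\le\Lambda_\ell^{1/p_1}|x|_{p_1}$, and the omitted levels contribute $C\ell^t\Lambda_\ell^{-t}$. The error is thus $O_*(\ell^t\Lambda_\ell^{1/p_1-t/(2t+1)})$. The exponent of $\ell$ is $(2t+1+a)/p_1-at/(2t+1)$, which is negative for large $p_1$. So the sum is of order $h^t$.

Together with (5.8), we have in every case
$$\|\hat\varphi-\varphi\|_p=O_*(\upsilon_n),\qquad\upsilon_n=n^{-s/(2s+1)}+h_n^{t+1/p},$$
with an extra factor $\log n$ when $p(as+1/\nu)=2s+1$.

*The error of $\check F$.* Direct calculation gives $\delta_n^2\asymp n^{-1}\int_h^1x^{-a}dx$ and $h^{-a}/n\le h^{1+t}\le C\delta_n$.

Consider the centered sum in the definition of $\hat\Phi$. Symmetrize it, order the observations, and apply the inequalities of Lévy and Khintchine. Each moment of its supremum is then bounded by a constant times the same moment of
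$$\frac1n\Big(\sum_k\frac{I(Y_k>h)}{w(Y_k)^2}\Big)^{1/2}.$$
The inner sum has mean at most $Cn^2\delta_n^2$ and nonnegative terms bounded by $Ch^{-2a}$. By Rosenthal's inequality, the display is $O_*(\delta_n+h^{-a}/n)$.

With (5.8) this gives $\|\hat\Phi-F/\mu\|_\infty=O_*(\delta_n)$. Hence $|\hat\mu-\mu|$ and $\|\check F-F\|_\infty$ are $O_*(\delta_n)$. Writing $\check Q=\check F^{-1}$, we get
$$d:=\|\check Q-Q\|_\infty=O_*(\delta_n),\qquad\|\hat f-f\|_p\le C\|\hat\varphi-\varphi\|_p+C|\hat\mu-\mu|.$$

*The error of $\hat q_P$.* If $|x-x'|\le d$, averaging over the points within $d$ of $x$ gives
$$|f(x)-f(x')|\le O_df(x)+2O_{2d}f(x').$$
Composition with $Q$ or $\check Q$ is bounded on $L^p$, and $f,\hat f\ge f_1$. Therefore
$$\|\hat q_P-q\|_p\le C\big(\|\hat f-f\|_p+\|O_df\|_p+\|O_{2d}f\|_p\big).$$
By (B2), the last two terms are $O_*(\delta_n^{s'}+\delta_n)$ if $s'\ne1$, and $O_*(\delta_n\log n)$ if $s'=1$. We always have $\delta_n\le C\upsilon_n$, and $\delta_n\log n\le C\upsilon_n$ when $p>1$. Since $s'=s$ when $p=1$, the theorem follows. □

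**Proof of Theorem 3.3.** Let $\mathrm{KL}$ denote the Kullback–Leibler divergence. We use two standard inequalities (Tsybakov, 2009, Chapter 2).

- *Two points.* If $n\,\mathrm{KL}(g_1,g_0)\le C$, the minimax risk is at least $c\|q_1-q_0\|_p$.
- *Fano.* If $N$ laws have divergence at most $K_0$ from one reference law, any guess of a uniformly chosen index errs with probability at least $1-(K_0+\log2)/\log N$.

Suppose $f_1/f_0$ is proportional to $1+\Xi$ with $\Xi\ge-1/2$. Bounding $\mathrm{KL}$ by the $\chi^2$ divergence gives
$$\mathrm{KL}(g_1,g_0)\le4\int\Xi^2g_0.\tag{5.10}$$

In particular, let $q_0$ and $q_1$ take values in $[1/2,2]$, integrate to one, and agree outside an interval $[u_1,u_2]$ on which $q_0=1$. Then $Q_0=Q_1$ outside this interval, and $f_0=f_1$ outside its image. On the image, $f_0=1$ and $f_1(Q_1(u))=1/q_1(u)$. So (5.10) yields
$$\mathrm{KL}(g_1,g_0)\le Cu_2^a\|q_1-q_0\|_2^2.\tag{5.11}$$

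*The lower bound $\delta_n^{s'}$.* Let $\xi\ge0$ be smooth, supported in $(1/16,1/8)$, with integral one. Put $\xi_\ell=\ell^{-1}\xi(\cdot/\ell)$. By (B3), $\|\xi_\ell\|_{B^s_{\nu,\pi}}\le C\ell^{-1-t}$ for $\ell\le1$. Let $\delta=c\delta_n$ with $c$ small, and define
$$\chi=\begin{cases}\xi_1,&a<1,\\J^{-1}\sum_{j=0}^{J-1}\xi_{2^{-j}},\quad J=\lfloor(\log_2n)/(4+4t)\rfloor,&a=1,\\\xi_{h_n},&a>1.\end{cases}$$
The summands in the middle line have disjoint supports. In all three cases,
$$\int\chi=1,\qquad\delta^2\int u^a\chi(u)^2du\le\frac Cn,\qquad\|\delta\chi\|_{B^s_{\nu,\pi}}\le Cc,\qquad\|\delta\chi\|_\infty\to0.$$

Let $K=1$ if $\nu\le p$, and $K=\lfloor1/(4\delta)\rfloor$ otherwise. Put
$$H(u)=c\,\delta^s(K\delta)^{-1/\nu}\sum_{k=0}^{K-1}\xi\Big(\frac{u-1/2}\delta-k\Big),\qquad\tilde H(u)=H\Big(\frac{u-\delta}{1-\delta}\Big).$$
By (B3), both functions have Besov norm at most $Cc$. Also $\|\tilde H\|_p\asymp\delta^{s'}$ and $m_0:=1-\int H\to1$.

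The $k$-th bump of $H$ lies in $1/2+\delta(k,k+1/8)$. In $\tilde H$ its points are moved to the right by between $\delta/4$ and $\delta/2$. So $H$ and $\tilde H$ have disjoint supports. Define
$$q_0=m_0+H,\qquad q_1=\frac{m_0(1-\delta\chi)+\tilde H}{1-\delta}.$$
Both functions integrate to one and are at least $1-o(1)$. For small $c$ they belong to the class and satisfy A.2. On the support of $\tilde H$ we have $q_1-q_0\ge\tilde H$, so $\|q_1-q_0\|_p\ge c'\delta_n^{s'}$.

For $u\ge1/4$, integration gives
$$Q_1(u)=Q_0\Big(\frac{u-\delta}{1-\delta}\Big).$$
Thus $f_1=(1-\delta)f_0$ to the right of $Q_1(1/4)$: on the scale of the data, the bumps have not moved. For $u\le1/4$, the function $\Xi=f_1/\{(1-\delta)f_0\}-1$ satisfies
$$\Xi(Q_1(u))=\frac{\delta\chi(u)}{1-\delta\chi(u)},\qquad Q_1(u)\le2u.$$
The normalizing constant of $g_0$ is bounded below. For $a=0$ this is immediate, and for $a>0$ it holds because $t>0$ makes $q_0$ bounded. Hence (5.10) gives
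$$\mathrm{KL}(g_1,g_0)\le C\delta^2\int u^a\chi(u)^2du\le C/n.$$
The two-point inequality proves the bound. For $a=0$ the argument did not use $s'>0$, so it also proves the last assertion of the theorem.

*The boundary term.* Let $a>0$ and $2^{-i}\asymp h_n$. Take $q_0=1$ and $q_1=1+c2^{-i(t+1/2)}\psi_{iL}$, which are admissible for small $c$. By (5.11), the divergence is at most $Ch_n^{a+2t+1}=C/n$. The $L^p$ distance is of order $h_n^{t+1/p}$, the second term of (3.2).

*The remaining terms.* Take disjoint intervals $J_1,\dots,J_K$. Suppose that $J_k$ contains the disjoint supports of $N\ge4$ interior wavelets $\psi^{k,1},\dots,\psi^{k,N}$ of one level $i(k)$. Put
$$q_\vartheta=1+\lambda\sum_{k=1}^K\psi^{k,\vartheta_k},\qquad\lambda=c\sqrt{\frac{\log N}n},$$
with $\vartheta$ uniform on $\{1,\dots,N\}^K$. In each choice below, $\|q_\vartheta-1\|_\infty\to0$ and $\|q_\vartheta-1\|_{B^s_{\nu,\pi}}\le Cc$. These functions are therefore admissible for small $c$.

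Condition on all coordinates except $\vartheta_k$, and take as reference the function with the $k$-th term deleted. By (5.11) and Fano's inequality, for small $c$ every guess of $\vartheta_k$ errs with probability at least $1/4$.

Given an estimator $\hat q$, let $q_{\hat\vartheta}$ be a nearest member of the family in $L^p$. For $p<\infty$ put $W_k=2\|\lambda\psi^{k,1}\|_p^p$ and $W=\sum_kW_k$. Then
$$2\|\hat q-q_\vartheta\|_p\ge\Big(\sum_kW_kI(\hat\vartheta_k\ne\vartheta_k)\Big)^{1/p}\ge W^{1/p-1}\sum_kW_kI(\hat\vartheta_k\ne\vartheta_k).$$
The minimax risk is therefore at least
$$\frac{W^{1/p}}8\asymp\lambda\Big(\sum_k2^{i(k)(p/2-1)}\Big)^{1/p}.\tag{5.12}$$
For $p=\infty$ and $K=1$, the same argument gives a bound of order $\lambda2^{i(1)/2}$. We make three choices.

(i) Use one level with $2^i\asymp n^{1/(2s+1)}$, $N=4$ and $K\asymp2^i$. The Besov norm of the perturbation is at most $C\lambda2^{i(s+1/2)}\le Cc$. Then (5.12) gives $n^{-s/(2s+1)}$ for $p=1$, and hence for every $p$. This completes the proof for $a>0$, and for the dense case with $a=0$.

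In the sparse and critical cases with $t\le0$ we have $\tau_n=o(n^{-s'/2})$. So we may now assume $t>0$.

(ii) Take $K=1$ and $N\asymp2^i\asymp(n/\log n)^{1/(2t+1)}$. The Besov norm is $\lambda2^{i(t+1/2)}\le Cc$, and the lower bound is of order $(\log n/n)^{s'/(2t+1)}$. This covers the sparse case, and the critical case with $\pi\le\nu$.

(iii) In the critical case with $\pi>\nu$, fix $1/(2s+1)<\gamma_1<\gamma_2<1/(2t+1)$. At each level with $n^{\gamma_1}\le2^i\le n^{\gamma_2}$, use
$$K_i=\big\lfloor(n/\log n)^{\nu/2}(\log n)^{-\nu/\pi}2^{-i(p/2-1)}\big\rfloor$$
intervals. Since $p-2=\nu(2t+1)$, we have $K_i\to\infty$ uniformly in $i$. Also $K_i2^{-i}\le n^{-2\gamma_3}$, where $\gamma_3=(\gamma_1p-\nu)/4>0$.

Take $N=\lceil n^{\gamma_3}\rceil$. The total length needed is at most $CN\sum_iK_i2^{-i}\to0$, so the intervals fit in $[0,1]$. There are of order $\log n$ levels, and at each of them
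$$2^{i(t+1/2)}\lambda K_i^{1/\nu}\le Cc(\log n)^{-1/\pi}.$$
The Besov norm is thus at most $Cc$. Finally,
$$W\asymp(\log n/n)^{(p-\nu)/2}(\log n)^{1-\nu/\pi}=\tau_n^p,$$
and (5.12) completes the proof. □

## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, **34**, 584–653.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics*, **9**, 1103–1140.

Chesneau, C., Dewan, I. and Doosti, H. (2016). Nonparametric estimation of a quantile density function by wavelet methods. *Computational Statistics and Data Analysis*, **94**, 161–174.

Cohen, A. (2003). *Numerical Analysis of Wavelet Methods*. North-Holland, Amsterdam.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, **1**, 54–81.

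Cox, D. R. (1969). Some sampling problems in technology. In *New Developments in Survey Sampling*, 506–527. Wiley, New York.

Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Annals of Probability*, **20**, 1248–1287.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Applied and Computational Harmonic Analysis*, **3**, 215–228.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Annals of Statistics*, **24**, 508–539.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, **14**, 1–27.

Jacobsen, N. and Neumeyer, N. (2026). Local polynomial estimation of quantile density functions. arXiv:2607.16016.

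Jones, M. C. (1992). Estimating densities, quantiles, quantile densities and density quantiles. *Annals of the Institute of Statistical Mathematics*, **44**, 721–727.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli*, **10**, 1053–1105.

Parzen, E. (1979). Nonparametric statistical data modeling. *Journal of the American Statistical Association*, **74**, 105–121.

Runst, T. and Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter, Berlin.

Shirazi, E. (2022). Nonparametric wavelet quantile density estimation based on the biased data. *Journal of Data Science and Modeling*, **1**, 143–158.

Shirazi, E. and Doosti, H. (2022). Nonparametric estimation of a quantile density function under $L_p$ risk via block thresholding method. *Communications in Statistics – Simulation and Computation*, **51**.

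Soni, P., Dewan, I. and Jain, K. (2012). Nonparametric estimation of quantile density function. *Computational Statistics and Data Analysis*, **56**, 3876–3886.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, **44**, 1038–1068.

Temlyakov, V. N. (1998). The best $m$-term approximation and greedy algorithms. *Advances in Computational Mathematics*, **8**, 249–265.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
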